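# Limits of perturbed projections in constrained best approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a Hilbert space $X$, and let
$$K:=C\cap\{x\in X:-g(x)\in S\}$$
be non-empty, where $S$ is a closed convex cone in a Banach space and $g$ is continuous and $S$-convex. We study the pointwise norm limits of the perturbed projections $x\mapsto P_C(x-l)$. A single net of $\varepsilon$-subgradients, independent of $x$, always yields the projection onto the closure of the smallest face of $C$ containing $K$. Limits along $\varepsilon$-subgradients characterize the best approximation from $K$, for all constraints, if and only if $C$ has Brown's property (P). For boundedly compact $C$, all limits come from affine functions on faces if and only if $C$ is stable. At the other extreme, for a suitable $C$, two linear constraints with the strong CHIP produce every proximal mapping into a prescribed compact convex set. For a generic compact convex set $C$ in an infinite-dimensional space, every proximal mapping into $C$ is a limit.

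*MSC:* 41A65; 41A29; 52A07; 90C25

*Keywords:* Constrained best approximation; Perturbation property; $\varepsilon$-subgradients; Stable convex sets; Proximal mappings

## 1. Introduction

The perturbation property [5,6] replaces best approximation from a constrained set
$$K:=C\cap\{x\in X:-g(x)\in S\}$$
by best approximation from the simpler set $C$. Jeyakumar and Mohebi [7] showed that the strong conical hull intersection property (CHIP) is equivalent to the formula
$$P_K(x)=P_C\big(x-\lim_\alpha l_\alpha\big),$$
where $\{l_\alpha\}$ is a weakly convergent net of $\varepsilon$-subgradients of the constraints, depending on $x$. They also gave a limiting dual condition that needs no constraint qualification. In this paper, we ask what happens when the limit and the projection are interchanged:
$$x_0=\lim_\alpha P_C(x-l_\alpha).\tag{1.1}$$
Here the limit is in norm, and $\{l_\alpha\}$ may diverge. It follows easily from [7] that $x_0=P_K(x)$ always has such a representation. Can one net serve all $x$? Which mappings arise as limits? And must a feasible limit be the best approximation?

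First, we show that one net of $\varepsilon$-subgradients always turns $P_C$ into the projection onto the closure of the smallest face of $C$ containing $K$. For finitely many interpolation conditions, this face is the extremal subset used by Deutsch, Li and Ward [6]. Facial reduction reaches it in finitely many steps when the constraint space or the underlying space is finite-dimensional [3,14], and for spectrahedra it can be found from a single path [15]. Our result allows both spaces to be infinite-dimensional and uses no supporting hyperplane.

Second, we determine when nothing unexpected happens in (1.1). If $C$ is stable, that is, if its midpoint map is open, then every limit is the proximal mapping of an affine function on a face. The converse holds when $C$ is boundedly compact. Moreover, (1.1) characterizes the best approximation, for all constraints, exactly when $C$ has property (P). This excludes every separable $C$ with empty interior in its closed affine hull.

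Third, we show that the limits can be arbitrary. For a suitable compact $C$, two linear constraints produce every proximal mapping into a prescribed compact convex set $K$, although the strong CHIP holds. We also characterize the compact sets $C$ for which every proximal mapping into $C$ is a limit. In an infinite-dimensional space, they are generic in the sense of Baire category.

The two geometric conditions are classical. Stability is known to govern the continuity of envelopes on compact convex sets [11,12,16]. Property (P) was introduced for unit balls by Brown [4], in connection with lower semicontinuity of metric projections. Related phenomena are the gap between stationary and minimizing sequences [2] and the discontinuity of maximum-entropy inference [17]. For convergence along *minimizing* dual sequences, see, e.g., [9]. To our knowledge, the limits in (1.1) have not been studied as mappings before.

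Section 2 fixes notation and recalls the results of [7]. Sections 3, 4 and 5 treat the three topics above in turn.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, identified with its dual, and $C\subset X$ is non-empty, closed and convex. Further, $Y$ is a Banach space, $S\subset Y$ is a closed convex cone with positive dual cone $S^\oplus$, and $g:X\to Y$ is continuous and $S$-convex:
$$tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S\qquad(x,y\in X,\ 0\le t\le1).$$
We put $D:=\{x\in X:-g(x)\in S\}$ and assume that $K:=C\cap D\ne\emptyset$.

For $z\in C$ and $\varepsilon\ge0$, let
$$N_C^\varepsilon(z):=\{u\in X:\langle u,y-z\rangle\le\varepsilon\ \ \forall y\in C\},\qquad N_C(z):=N_C^0(z).$$
Recall that $z=P_C(x)$ if and only if $x-z\in N_C(z)$. Testing this inequality for $P_C(z+u)$ at $z$ gives
$$\|P_C(z+u)-z\|^2\le\varepsilon\qquad(u\in N_C^\varepsilon(z)).\tag{2.1}$$
The pair $\{C,D\}$ has the *strong CHIP* if $N_K(z)=N_C(z)+N_D(z)$ for all $z\in K$.

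For $x_0\in D$ and $\varepsilon\ge0$, define the convex set
$$M_\varepsilon(x_0):=\{l\in X:\ \exists\lambda\in S^\oplus\ \ \forall y\in X,\ \ \langle l,y-x_0\rangle\le(\lambda g)(y)+\varepsilon\}.$$
Each $l\in M_\varepsilon(x_0)$ lies in $\partial_\varepsilon(\lambda g)(x_0)$ for some $\lambda\in S^\oplus$ with $|(\lambda g)(x_0)|\le\varepsilon$. Conversely, every such $\varepsilon$-subgradient lies in $M_{2\varepsilon}(x_0)$. Note that $M_\varepsilon(x_0)\subset N_D^\varepsilon(x_0)$. Since weak and norm closures of convex sets agree, Corollary 3.1 and Theorem 4.1 of [7] can be stated as follows.

**Theorem 2.1** ([7]).

(a) *The pair $\{C,D\}$ has the strong CHIP if and only if, for each $x\in X$, $P_K(x)=P_C(x-l)$ for some $l\in N_D(P_K(x))$.*

(b) *Let $x\in X$ and $x_0\in K$. Then $x_0=P_K(x)$ if and only if*
$$x-x_0\in\operatorname{cl}\big(M_\varepsilon(x_0)+N_C^\varepsilon(x_0)\big)\qquad\forall\varepsilon>0.$$

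A *face* of $C$ is a non-empty convex subset containing the end points of every segment in $C$ whose relative interior it meets. Faces need not be closed. The smallest face containing a non-empty convex set $A\subset C$ is
$$F_C(A)=\{y\in C: ty+(1-t)y'\in A\text{ for some }y'\in C,\ 0<t<1\}.\tag{2.2}$$

Let $\Gamma(C)$ denote the proper lower semi-continuous convex functions on $X$ whose domain lies in $C$. For $f\in\Gamma(C)$, the point $\operatorname{prox}_f(x)$ is the unique minimizer of $\frac12\|x-\cdot\|^2+f$. The mapping $\operatorname{prox}_f$ is non-expansive, has range $\operatorname{dom}\partial f$, and determines $f$ up to a constant [10]. With $\delta_C$ the indicator function,
$$P_C(x-l)=\operatorname{prox}_{\delta_C+\langle l,\cdot\rangle}(x).$$

**Definition 2.1.** The set $\mathcal L(C)$ is the closure of $\{P_C(\cdot-l):l\in X\}$ in the topology of pointwise norm convergence.

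These mappings are non-expansive and depend only on the component of $x$ in the closed span of $C$. Hence, if $C$ is separable, every member of $\mathcal L(C)$ is the limit of a sequence.

The next two lemmas are forms of the known relation between epi-convergence and convergence of proximal mappings [1].

**Lemma 2.1.** *Suppose that $T_\alpha:=P_C(\cdot-l_\alpha)\to T$ pointwise. Then $T=\operatorname{prox}_f$ for some $f\in\Gamma(C)$, and there are constants $c_\alpha$ such that $h_\alpha:=\langle l_\alpha,\cdot\rangle+c_\alpha$ satisfies:*

(a) $\liminf h_\alpha(y_\alpha)\ge f(y)$ *whenever $y_\alpha\in C$ and $y_\alpha\to y$;*

(b) $h_\alpha(T_\alpha x)\to f(Tx)$ *for each $x\in X$.*

**Proof.** Let $e_\alpha(x):=\min_{y\in C}\{\frac12\|x-y\|^2+h_\alpha(y)\}$, with $c_\alpha$ chosen so that $e_\alpha(0)=0$. Then $e_\alpha$ is convex and $\nabla e_\alpha=I-T_\alpha$ is non-expansive. The gradients converge uniformly on segments. So $e_\alpha$ converges pointwise to a convex function $e$ with non-expansive gradient $I-T$.

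By Moreau's theorem [10], $e$ is the Moreau envelope of a proper lower semi-continuous convex function $f$. Thus $T=\operatorname{prox}_f$ and
$$f(y)=\sup_{x\in X}\{e(x)-\tfrac12\|x-y\|^2\},$$
with the supremum attained at $x$ when $y=Tx$. Also $\operatorname{dom}f\subset\operatorname{cl}T(X)\subset C$. Finally, for $y'\in C$ we have $h_\alpha(y')\ge e_\alpha(x)-\frac12\|x-y'\|^2$, with equality at $y'=T_\alpha x$. Passing to the limit gives (a) and (b). □

**Lemma 2.2.** *Let $C$ be compact, $f\in\Gamma(C)$ and $h_n:=\langle l_n,\cdot\rangle+c_n$. Assume that:*

(a) $\liminf h_n(y_n)\ge f(y)$ *whenever $y_n\in C$ and $y_n\to y$;*

(b) *each $y\in\operatorname{dom}f$ is the limit of points $y_n\in C$ with $\limsup h_n(y_n)\le f(y)$.*

*Then $P_C(x-l_n)\to\operatorname{prox}_f(x)$ for each $x\in X$.*

**Proof.** The point $P_C(x-l_n)$ minimizes $\frac12\|x-\cdot\|^2+h_n$ over $C$. By (a) and (b), each cluster point of this sequence minimizes $\frac12\|x-\cdot\|^2+f$. The minimizer is unique and $C$ is compact. □

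## 3. Simultaneous asymptotic perturbations

In this section, we perturb several points by the same vector. The idea is to apply Theorem 2.1 in a product space, with the constraint imposed on the mean.

For $\mathbf y=(y_1,\dots,y_k)\in X^k$, put $\|\mathbf y\|^2:=\sum\|y_i\|^2$, $\bar y:=\frac1k\sum y_i$ and $T\mathbf y:=(Ty_1,\dots,Ty_k)$. Define
$$C_k(D):=\{\mathbf y\in C^k:\bar y\in D\},\qquad C_k(z):=\{\mathbf y\in C^k:\bar y=z\}\quad(z\in C).$$

**Lemma 3.1.** *Let $\mathbf x\in X^k$, $\mathbf p:=P_{C_k(D)}(\mathbf x)$ and $\varepsilon>0$. Then there exist $l\in M_\varepsilon(\bar p)$ and $\mathbf u\in N^\varepsilon_{C^k}(\mathbf p)$ such that, with $\mathbf l:=(l,\dots,l)$,*
$$\|\mathbf x-\mathbf p-\mathbf l-\mathbf u\|<\varepsilon.\tag{3.1}$$
*In particular, $\|P_C(x_i-l)-p_i\|<\varepsilon+\sqrt\varepsilon$ for each $i$.*

**Proof.** Apply Theorem 2.1(b) to $C^k$ and the $S$-convex function $\mathbf y\mapsto g(\bar y)$. We obtain (3.1) with some $\mathbf l=(l_1,\dots,l_k)$, and some $\lambda\in S^\oplus$ such that
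$$\sum_i\langle l_i,y_i-p_i\rangle\le(\lambda g)(\bar y)+\varepsilon\qquad\forall\mathbf y\in X^k.$$
The left side is bounded above on the affine subspace $\{\mathbf y:\bar y=\bar p\}$, so all $l_i$ equal one vector $l$. Dividing by $k$ gives $l\in M_\varepsilon(\bar p)$. The last assertion follows from (2.1), (3.1) and the non-expansiveness of $P_{C^k}$. □

The case $k=1$ shows that
$$x_0=P_K(x)\ \Longrightarrow\ x_0=\lim_nP_C(x-l_n)\ \text{ for some }l_n\in M_{1/n}(x_0).\tag{3.2}$$

**Definition 3.1.** A function $f\in\Gamma(C)$ is *facial* if $\operatorname{dom}f$ is a face of $C$ and $f$ is affine on it. We denote by $\mathcal F(C)$ the set of proximal mappings of facial functions.

If $\dim X<\infty$, then $\mathcal F(C)$ consists of the mappings $P_F(\cdot-l)$, where $F$ is a face of $C$ and $l\in X$.

**Lemma 3.2.** *Let $T\in\mathcal F(C)$, $\mathbf x\in X^k$ and $\mathbf p:=T\mathbf x$. Then $\mathbf p=P_{C_k(\bar p)}(\mathbf x)$.*

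**Proof.** Let $T=\operatorname{prox}_f$ with $f$ facial. The point $\mathbf p$ minimizes $\frac12\|\mathbf x-\mathbf y\|^2+\sum f(y_i)$ over $X^k$. Since $\bar p\in\operatorname{dom}f$, the sum has the constant value $kf(\bar p)$ on $C_k(\bar p)$. □

We can now describe $\mathcal L(C)$ without reference to perturbations.

**Theorem 3.1.** *For $T:X\to X$, the following assertions are equivalent:*

(1) $T\in\mathcal L(C)$;

(2) $T\mathbf x\in\operatorname{cl}\{P_{C_k(z)}(\mathbf x):z\in C\}$ *for each $k$ and each $\mathbf x\in X^k$.*

*In particular, $\mathcal F(C)\subset\mathcal L(C)$.*

**Proof.** Fix $\mathbf x$, and let
$$A:=\{(P_C(x_i-l))_{i\le k}:l\in X\},\qquad B:=\{P_{C_k(z)}(\mathbf x):z\in C\}.$$
Since $\delta_C+\langle l,\cdot\rangle$ is facial, Lemma 3.2 gives $A\subset B$. Lemma 3.1, with $Y=X$, $S=\{0\}$ and $g(y)=y-z$, gives $B\subset\operatorname{cl}A$. So $\operatorname{cl}A=\operatorname{cl}B$, which proves the equivalence. By Lemma 3.2, each $T\in\mathcal F(C)$ satisfies (2). □

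We next show that the reduction to the face generated by $K$ is carried out by the $\varepsilon$-subgradients of the constraints themselves.

**Theorem 3.2.** *Let $F:=F_C(K)$. There exist a net $\{l_\alpha\}\subset X$ and positive numbers $\varepsilon_\alpha\to0$ such that:*

(a) $l_\alpha\in M_{\varepsilon_\alpha(1+\|w\|)}(w)$ *for all $w\in K$ and all $\alpha$;*

(b) $P_C(x-l_\alpha)\to P_{\operatorname{cl}F}(x)$ *for all $x\in X$.*

*If $C$ is separable, the net may be taken to be a sequence.*

**Proof.** Fix $x_1,\dots,x_k\in X$ and $0<\eta<1$, and put $q_i:=P_{\operatorname{cl}F}(x_i)$. It suffices to find $l$ such that
$$\|P_C(x_i-l)-q_i\|<2\eta\quad(i\le k),\qquad l\in M_{\eta(1+\|w\|)}(w)\quad(w\in K).\tag{3.3}$$
Indeed, we may then index the net by finite sets and $\eta$. In the separable case, we use the initial segments of a dense sequence in the closed span of $C$.

Choose $y_i\in F$ with
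$$\sum_{i\le k}\big(\|x_i-y_i\|^2-\|x_i-q_i\|^2\big)<\eta^2/2.$$
Their mean $v$ lies in $F$. By (2.2), there is $z\in K$ such that $z+s(z-v)\in C$ for all small $s>0$. For large $n$, put $y':=z+\frac{k}{n-k}(z-v)\in C$, and define in $X^n$
$$\mathbf x:=(x_1,\dots,x_k,z,\dots,z),\quad\mathbf q:=(q_1,\dots,q_k,z,\dots,z),\quad\mathbf y:=(y_1,\dots,y_k,y',\dots,y').$$
Then $\bar y=z$, so $\mathbf y\in C_n(D)$. Also, $\mathbf q$ is the projection of $\mathbf x$ onto $(\operatorname{cl}F)^n$, and this set contains $C_n(D)$. Hence $\mathbf p:=P_{C_n(D)}(\mathbf x)$ satisfies
$$\|\mathbf p-\mathbf q\|^2\le\|\mathbf x-\mathbf p\|^2-\|\mathbf x-\mathbf q\|^2\le\|\mathbf x-\mathbf y\|^2-\|\mathbf x-\mathbf q\|^2<\frac{\eta^2}2+\frac{k^2\|z-v\|^2}{n-k}.$$
So $\|\mathbf p-\mathbf q\|<\eta$ for large $n$. Take $l$ and $\mathbf u$ from Lemma 3.1, with $\varepsilon=1/n$. The first part of (3.3) then holds for large $n$.

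Now let $w\in K$ and $\mathbf w:=(w,\dots,w)\in C^n$. By (3.1) and $\langle\mathbf u,\mathbf w-\mathbf p\rangle\le1/n$,
$$n\langle l,\bar p-w\rangle=\langle\mathbf l,\mathbf p-\mathbf w\rangle\le(\|\mathbf x-\mathbf p\|+1)\|\mathbf p-\mathbf w\|+1/n.$$
Here $\|\mathbf x-\mathbf p\|\le\|\mathbf x-\mathbf q\|+1$, which does not depend on $n$. Moreover,
$$\|\mathbf p-\mathbf w\|\le1+\|\mathbf q\|+\sqrt n\,\|w\|,\qquad\|\mathbf q\|=O(\sqrt n).$$
Therefore $\langle l,\bar p-w\rangle\le cn^{-1/2}(1+\|w\|)$, where $c$ is independent of $n$ and $w$. Adding this to the inequality that expresses $l\in M_{1/n}(\bar p)$, we obtain the second part of (3.3) for large $n$. □

**Corollary 3.1.** *For $F$ and $\{l_\alpha\}$ as in Theorem 3.2, the following assertions are equivalent:*

(1) $\{\operatorname{cl}F,D\}$ *has the strong CHIP;*

(2) *for each $x\in X$ there is $l\in N_D(P_K(x))$ such that $P_K(x)=\lim_\alpha P_C(x-l-l_\alpha)$.*

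**Proof.** The limit equals $P_{\operatorname{cl}F}(x-l)$, and $(\operatorname{cl}F)\cap D=K$. Apply Theorem 2.1(a). □

Thus, under (1), the divergent part of the perturbation does not depend on $x$. For finitely many interpolation conditions, (1) always holds, by [6].

## 4. Limiting perturbation conditions for best approximation

We now examine whether the inclusion $\mathcal F(C)\subset\mathcal L(C)$ and the implication (3.2) can be reversed.

**Definition 4.1** ([12]). The set $C$ is *stable* if the midpoint map $C\times C\to C$ is open. Equivalently, for all $a,b\in C$,
$$d\big((a,b),C_2(z')\big)\to0\quad\text{as }z'\to\tfrac12(a+b),\ z'\in C.$$

**Theorem 4.1.** *Consider the following assertions:*

(1) $C$ *is stable;*

(2) $\mathcal L(C)=\mathcal F(C)$.

*Then* (1) *implies* (2)*. If $C$ is boundedly compact, they are equivalent.*

**Proof.** (1) $\Rightarrow$ (2). Let $T\in\mathcal L(C)$, and take $T_\alpha$, $h_\alpha$ and $f$ as in Lemma 2.1. We claim that
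$$f(a)+f(b)\le2f(z)\qquad\big(a,b\in C,\ z=\tfrac12(a+b)\big).\tag{4.1}$$

Suppose first that $z=Tx$. By stability, there are $(a_\alpha,b_\alpha)\in C_2(T_\alpha x)$ converging to $(a,b)$. Since $h_\alpha(a_\alpha)+h_\alpha(b_\alpha)=2h_\alpha(T_\alpha x)$, Lemma 2.1 gives (4.1).

For arbitrary $z\in\operatorname{dom}f$, the points $z_n:=\operatorname{prox}_{f/n}(z)$ lie in $\operatorname{dom}\partial f=T(X)$, converge to $z$, and satisfy $f(z_n)\le f(z)$. Choose $(a_n,b_n)\in C_2(z_n)$ converging to $(a,b)$. The first case and lower semi-continuity give (4.1). For $z\notin\operatorname{dom}f$, the claim is trivial.

By (4.1), the convex set $\operatorname{dom}f$ contains the end points of each segment in $C$ whose midpoint it contains. Repeated doubling of segments shows that it is a face. A convex function satisfying (4.1) is affine on each segment of its domain. So $f$ is facial, and (2) follows from Theorem 3.1.

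(2) $\Rightarrow$ (1). Let $C$ be boundedly compact and not stable. Then there are $a,b\in C$, points $z_n\in C$ converging to $z:=\frac12(a+b)$, and $\delta>0$ such that
$$(a_n,b_n):=P_{C_2(z_n)}(a,b)\quad\text{satisfies}\quad\|(a_n,b_n)-(a,b)\|\ge\delta.$$
This sequence is bounded, because $(z_n,z_n)\in C_2(z_n)$. We may assume that it converges to some $(a',b')\in C_2(z)$, and $(a',b')\ne(a,b)$.

By Lemma 3.1, there are $l_n$ with $P_C(a-l_n)\to a'$ and $P_C(b-l_n)\to b'$. By non-expansiveness, $\{P_C(x-l_n)\}$ is bounded, and hence relatively compact, for each $x$. Tychonoff's theorem gives $T\in\mathcal L(C)$ with $(Ta,Tb)=(a',b')$. If $T$ belonged to $\mathcal F(C)$, Lemma 3.2 would give $(a',b')=P_{C_2(z)}(a,b)=(a,b)$, a contradiction. □

**Corollary 4.1.**

(a) *If $C$ is stable, then $P_K\in\mathcal L(C)$ if and only if $K$ is a face of $C$.*

(b) *If $\dim X<\infty$, then $C$ is stable if and only if every member of $\mathcal L(C)$ has the form $P_F(\cdot-l)$, with $F$ a face of $C$ and $l\in X$.*

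**Proof.** Part (a) holds because $P_K$ determines $\delta_K$ up to a constant. Part (b) restates Theorem 4.1. □

**Example 4.1.** The cone of non-negative functions in $L^2$ is stable. If $z=\frac12(a+b)$, write $a=\mu z$ with $0\le\mu\le2$, and decompose a nearby $z'$ as the mean of $\mu z'$ and $(2-\mu)z'$. The cone of positive semi-definite matrices is stable by the same argument, with $a=z^{1/2}\mu z^{1/2}$ and $0\preceq\mu\preceq2I$.

We turn to the converse of (3.2).

**Definition 4.2.** The system $(C,g,S)$ has the *limiting perturbation property* at $x_0\in K$ if, for each $x\in X$, the equality $x_0=P_K(x)$ is equivalent to
$$x_0=\lim_nP_C(x-l_n)\quad\text{for some }l_n\in M_{\varepsilon_n}(x_0)\text{ with }\varepsilon_n\to0.\tag{4.2}$$

**Definition 4.3** (cf. [4]). The set $C$ has *property* (P) at $x_0\in C$ if, for each $y\in C$, there are $\beta,\rho>0$ such that $z+\beta(y-x_0)\in C$ whenever $z\in C$ and $\|z-x_0\|<\rho$.

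Polyhedra and strictly convex bodies have property (P) at every point.

**Lemma 4.1.** *The set $C$ has property* (P) *at $x_0$ if and only if, for each $y\in C$, there is $\rho>0$ such that*
$$\langle u,y-x_0\rangle\le0\qquad\big(z\in C,\ \|z-x_0\|<\rho,\ u\in N_C(z)\big).\tag{4.3}$$

**Proof.** Necessity is immediate. Conversely, let $h:=y-x_0$, and choose $\beta>0$ with $\beta\|h\|<\rho/2$. For $z\in C$ with $\|z-x_0\|<\rho/2$, put $p:=P_C(z+\beta h)$ and $u:=z+\beta h-p\in N_C(p)$. Then $\|p-x_0\|<\rho$, so
$$\|u\|^2=\langle u,z-p\rangle+\beta\langle u,h\rangle\le0.$$
Hence $z+\beta h=p\in C$. □

**Theorem 4.2.** *Let $x_0\in C$. The following assertions are equivalent:*

(1) $C$ *has property* (P) *at $x_0$;*

(2) $(C,g,S)$ *has the limiting perturbation property at $x_0$ for all $Y$, $S$ and $g$ with $x_0\in D$;*

(3) *the same holds for all scalar constraints ($Y=\mathbb R$, $S=\mathbb R_+$) such that $x_0\in D$ and $\{C,D\}$ has the strong CHIP.*

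**Proof.** (1) $\Rightarrow$ (2). In view of (3.2), we need only show that (4.2) implies $x_0=P_K(x)$. Put $z_n:=P_C(x-l_n)$, so that $x-l_n-z_n\in N_C(z_n)$. Let $y\in K$. By (4.3), for large $n$,
$$\langle x-z_n,y-x_0\rangle\le\langle l_n,y-x_0\rangle\le\varepsilon_n.$$
Letting $n\to\infty$, we obtain $x-x_0\in N_K(x_0)$.

(2) $\Rightarrow$ (3) is clear.

(3) $\Rightarrow$ (1). Suppose that (P) fails at $x_0$. By Lemma 4.1, there are $y\in C$, points $z_n\to x_0$ in $C$, and $u_n\in N_C(z_n)$ such that $\langle u_n,h\rangle>0$, where $h:=y-x_0$. Rescale so that $\langle u_n,h\rangle=\|h\|^2$.

Let $D:=[x_0,y]$ and $g:=d(\cdot,D)$. Then $K=D$, so $\{C,D\}$ has the strong CHIP. The vectors $l_n:=h-u_n$ are orthogonal to $h$. Hence $\langle l_n,v-x_0\rangle\le\|l_n\|\,g(v)$ for all $v\in X$, and so $l_n\in M_0(x_0)$. Moreover,
$$\|P_C(y-l_n)-z_n\|=\|P_C(x_0+u_n)-P_C(z_n+u_n)\|\le\|x_0-z_n\|\to0.$$
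Thus (4.2) holds with $x=y$, whereas $P_K(y)=y\ne x_0$. □

In infinite dimensions, property (P) is a severe restriction.

**Proposition 4.1.** *If $C$ is separable and has property* (P) *at every point, then $C$ has non-empty interior relative to its closed affine hull.*

**Proof.** Let $\{y_n\}$ be dense in $C$. Put $x_0:=\sum t_ny_n\in C$, where $t_n>0$, $\sum t_n=1$ and $\sum t_n\|y_n\|<\infty$. The closed convex set $W:=(C-x_0)\cap(x_0-C)$ contains a positive multiple of each $y_n-x_0$. So its closed span $E$ is the closed span of $C-x_0$.

Suppose that $x_0$ is not interior to $C$ in $x_0+E$. Take $p_n\in(x_0+E)\setminus C$ with $p_n\to x_0$, and put $u_n:=p_n-P_C(p_n)\in E\setminus\{0\}$. For $w\in W$, apply (4.3) with $y=x_0\pm w$. It shows that $\langle u_n,w\rangle=0$ for all large $n$.

By Baire's theorem, there is $N$ such that the subspace $\{u_n:n\ge N\}^\perp$ contains a non-empty relatively open subset of $W$. Since $W$ is convex, this subspace contains $W$. Hence $u_N\perp E$, a contradiction. □

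So for the cones of non-negative, increasing or convex functions in $L^2(0,1)$, the limiting perturbation property fails for some constraint and some point. The following examples show that it also fails for standard sets in $\mathbb R^3$.

**Example 4.2.** The cone $C=\{(a,b,c):(a^2+b^2)^{1/2}\le c\}$ is linearly isomorphic to the cone of positive semi-definite $2\times2$ matrices, so it is stable. Let $x_0=(0,1,1)$ and $y=0$. The normal $u=(\sin\theta,\cos\theta,-1)$ at $(\sin\theta,\cos\theta,1)$ satisfies $\langle u,y-x_0\rangle=1-\cos\theta>0$ for small $\theta\ne0$. Thus stability does not imply (P).

**Example 4.3.** Let $C\subset\mathbb R^3$ consist of the off-diagonal entries $(a,b,c)$ of $3\times3$ correlation matrices, and impose the constraints $a=1$, $b=c$. Then $K=\{(1,y,y):|y|\le1\}$. The vectors $l_n:=(-n^2,-n,n)$ are orthogonal to $K-K$, and they lie in $M_0(x_0)$ for all $x_0\in K$.

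Write $b=y+s$ and $c=y-s$. Non-negativity of the determinant reads
$$2s^2(1+a)\le(1-a)(1+a-2y^2),\tag{4.4}$$
and so $2s^2\le(1-a)(1-y^2)$ on $C$. Therefore
$$h_n(a,b,c):=n^2(1-a)-2ns\ge\tfrac12(y^2-1)\quad\text{on }C.$$
For $|y|<1$, this bound is attained in the limit by taking $1-a=(1-y^2)/(2n^2)$ and $s\ge0$ with equality in (4.4). For $|y|=1$, it is attained at $(1,y,y)$. Also, $h_n\to\infty$ along sequences in $C$ whose limit has $a<1$.

Lemma 2.2 now gives, for all $x=(x_1,x_2,x_3)$,
$$\lim_nP_C(x-l_n)=(1,y,y),\qquad y=P_{[-1,1]}\Big(\frac{x_2+x_3}3\Big).$$
The best approximation $P_K(x)$ has $2$ in place of $3$. Here the limit is not even a perturbed projection.

## 5. Universal perturbation properties

By Lemma 2.1, every member of $\mathcal L(C)$ is a proximal mapping. In this section, we show that no further restriction holds in general.

**Theorem 5.1.** *Let $K_0$ be a non-empty compact convex subset of a Hilbert space $H$. Let $X:=H\times\mathbb R^2$, $g(y,s,w):=(s,w)$ and $S:=\{0\}$. There is a compact convex set $C\subset X$ such that:*

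(a) $K=K_0\times\{(0,0)\}$*, and $\{C,D\}$ has the strong CHIP;*

(b) *for each $f\in\Gamma(K)$ there is a sequence $\{l_n\}\subset D^\perp$ with*
$$P_C(x-l_n)\to\operatorname{prox}_f(x)\qquad\forall x\in X.$$

*In particular,* (4.2) *holds for every $x\in X$ and every $x_0\in K$.*

**Proof.** Take a countable uniformly dense subset of the non-negative continuous convex functions on $K_0$. List it as $\{\phi_j\}_{j\ge1}$, with each member repeated infinitely often. Put
$$\theta_j:=2^{-j},\qquad\eta_j:=\frac{\theta_j^2}{4(1+\max\phi_j)},$$
and define
$$C:=\{(y,s,w)\in K_0\times[0,1]^2:\ w-2\theta_js+\theta_j^2\ge\eta_j\phi_j(y)\ \ \forall j\}.$$
This set is compact and convex. It contains $K_0\times\{(0,0)\}$, because $\eta_j\phi_j\le\theta_j^2/4$. At a point $(y,0,0)$ of $K$, we have $N_K=N_{K_0}(y)\times\mathbb R^2$ and $N_{K_0}(y)\times\{(0,0)\}\subset N_C$. This proves (a).

For $y\in K_0$, let
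$$\zeta_j(y):=\big(y,\ \theta_j,\ \theta_j^2+\eta_j\phi_j(y)\big).$$
This point satisfies the $j$th inequality with equality. For $i\ne j$, the left side of the $i$th inequality is at least $(\theta_i-\theta_j)^2\ge\theta_i^2/4\ge\eta_i\phi_i(y)$. So $\zeta_j(y)\in C$, and $\zeta_j(y)\to(y,0,0)$.

Let $f\in\Gamma(K)$, regarded also as a function on $K_0$. After adding a constant, we may assume that $f\ge0$. The continuous convex functions
$$f_n(y):=\inf_{y'\in K_0}\{f(y')+n\|y-y'\|\}$$
increase to $f$ on $K_0$. Choose $j_1<j_2<\cdots$ with $\max|\phi_{j_n}-f_n|<1/n$, and put
$$l_n:=\eta_{j_n}^{-1}(0,-2\theta_{j_n},1)\in D^\perp,\qquad h_n(y,s,w):=\eta_{j_n}^{-1}\big(w-2\theta_{j_n}s+\theta_{j_n}^2\big).$$
Since $h_n(\zeta_{j_n}(y))=\phi_{j_n}(y)\le f(y)+1/n$, condition (b) of Lemma 2.2 holds.

To check condition (a) of that lemma, let $(y_n,s_n,w_n)\to(y,s,w)$ in $C$. If $w>0$, then $h_n(y_n,s_n,w_n)\to\infty$. If $w=0$, then $2s\le\theta_i$ for all $i$, so $s=0$. In this case, for each $m$,
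$$\liminf h_n(y_n,s_n,w_n)\ge\liminf f_n(y_n)\ge f_m(y),$$
and $\sup_mf_m(y)=f(y)$. Lemma 2.2 now gives assertion (b). For the last assertion, take $f=\delta_{\{x_0\}}$ and note that $D^\perp\subset M_0(x_0)$. □

**Remark 5.1.** Two is the least possible number of interpolation conditions. With a single condition $\langle e,y\rangle=b$, the limiting perturbation property holds for every $C$. Indeed, $M_\varepsilon(x_0)=\mathbb Re$ in this case. If $z_n:=P_C(x-t_ne)\to x_0\in K$, then
$$\langle x-z_n,y-z_n\rangle\le t_n\langle e,y-z_n\rangle\qquad(y\in C).$$
If $\{t_n\}$ has a bounded subsequence, the right side tends to $0$ along it for $y\in K$. Otherwise, we may assume that $t_n\to+\infty$. Dividing by $t_n$ shows that $\langle e,\cdot\rangle\ge b$ on $C$, so the right side is non-positive for $y\in K$. In both cases $x_0=P_K(x)$.

Finally, we determine when $\mathcal L(C)$ is as large as Lemma 2.1 allows. For compact $C$ and integers $k\ge1$, $m\ge2$, let $O_{k,m}(C)$ be the set of $\mathbf y\in C^k$ such that
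$$d(w,\operatorname{conv}\mathbf y)<\tfrac1m\quad\text{whenever }w,w'\in C\text{ and }\bar y=\tfrac1mw+\big(1-\tfrac1m\big)w'.$$
By compactness, $O_{k,m}(C)$ is open in $C^k$. Also,
$$\bigcap_mO_{k,m}(C)=\{\mathbf y\in C^k:\operatorname{conv}\mathbf y\text{ is a face of }C\}.\tag{5.1}$$
To see this, note that each $w\in F_C(\{\bar y\})$ occurs in such a decomposition for all large $m$. So for $\mathbf y$ in the intersection, $F_C(\{\bar y\})\subset\operatorname{conv}\mathbf y$. The reverse inclusion always holds, and hence $\operatorname{conv}\mathbf y$ is a face. The other inclusion in (5.1) is clear.

**Theorem 5.2.** *Let $C$ be compact. The following assertions are equivalent:*

(1) $\mathcal L(C)=\{\operatorname{prox}_f:f\in\Gamma(C)\}$;

(2) $P_A\in\mathcal L(C)$ *for each non-empty closed convex set $A\subset C$;*

(3) *for each $k$, the tuples whose convex hull is a face of $C$ are dense in $C^k$.*

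**Proof.** (1) $\Rightarrow$ (2) is clear.

(2) $\Rightarrow$ (3). By (5.1) and Baire's theorem, it suffices to show that each $O_{k,m}(C)$ is dense. Let $\mathbf z\in C^k$ and $A:=\operatorname{conv}\mathbf z$. Choose $T_n=P_C(\cdot-l_n)\to P_A$, and take $h_n$ from Lemma 2.1, normalized so that $f=\delta_A$. Then $\mathbf y^n:=T_n\mathbf z\to\mathbf z$ and
$$h_n(\bar y^n)=\tfrac1k\sum_ih_n(y_i^n)\to0.$$
Suppose that $\mathbf y^n\notin O_{k,m}(C)$ for all $n$. Along a subsequence, the corresponding points $w_n,w_n'$ converge, and $d(\lim w_n,A)\ge1/m$. By Lemma 2.1(a), $h_n(w_n)\to\infty$ and $\liminf h_n(w_n')\ge0$. This contradicts
$$h_n(\bar y^n)=\tfrac1mh_n(w_n)+\big(1-\tfrac1m\big)h_n(w'_n).$$
The same argument applies to every tail of the sequence, so $\mathbf z\in\operatorname{cl}O_{k,m}(C)$.

(3) $\Rightarrow$ (1). We may assume that $C$ is not a point. By the case $k=1$, the extreme points of $C$ are dense, so $C$ is infinite-dimensional. Hence the affinely independent tuples form a dense open subset of $C^k$.

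Let $f\in\Gamma(C)$, $\mathbf x\in X^k$ and $z_i:=\operatorname{prox}_f(x_i)$. By (3), there are affinely independent tuples $\mathbf y^n\to\mathbf z$ such that $F_n:=\operatorname{conv}\mathbf y^n$ is a face of $C$. Let $f_n$ be affine on $F_n$, with $f_n(y_i^n)=f(z_i)$, and equal to $+\infty$ elsewhere. Then $f_n$ is facial, so $\operatorname{prox}_{f_n}\in\mathcal L(C)$ by Theorem 3.1.

Fix $j\le k$ and write $\operatorname{prox}_{f_n}(x_j)=\sum_it_i^ny_i^n$, with $t^n$ in the standard simplex. Let $t$ be a cluster point of $\{t^n\}$, and put $z:=\sum t_iz_i$. Comparing with the vertex $y_j^n$ and passing to the limit, we get
$$\tfrac12\|x_j-z\|^2+f(z)\le\tfrac12\|x_j-z\|^2+\sum_it_if(z_i)\le\tfrac12\|x_j-z_j\|^2+f(z_j).$$
So $z=z_j$, and hence $\operatorname{prox}_{f_n}(x_j)\to\operatorname{prox}_f(x_j)$ for each $j\le k$. As $\mathbf x$ is arbitrary and $\mathcal L(C)$ is closed, $\operatorname{prox}_f\in\mathcal L(C)$. The reverse inclusion in (1) is Lemma 2.1. □

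Poulsen's simplex [13] satisfies (3), since its extreme points are dense and finitely many of them always span a face. Klee [8] proved that the case $k=1$ of (3) holds generically in infinite dimensions. A category argument of the same kind works for all $k$.

**Theorem 5.3.** *Let $X$ be infinite-dimensional. In the complete space of non-empty compact convex subsets of $X$ with the Hausdorff metric, the sets satisfying the conditions of Theorem 5.2 form a dense $G_\delta$.*

**Proof.** Let $U_{k,m,p}$ consist of those $C$ for which each $\mathbf z\in C^k$ is at distance less than $1/p$ from $O_{k,m}(C)$. By (5.1) and Baire's theorem in $C^k$, the intersection of all $U_{k,m,p}$ consists exactly of the sets satisfying (3). We show that each $U:=U_{k,m,p}$ is open and dense.

Suppose that $C_n\to C\in U$ and $C_n\notin U$. Choose $\mathbf z^n\in C_n^k$ at distance at least $1/p$ from $O_{k,m}(C_n)$. The union of $C$ and all $C_n$ is compact, so we may assume that $\mathbf z^n\to\mathbf z\in C^k$. Take $\mathbf y\in O_{k,m}(C)$ with $\|\mathbf y-\mathbf z\|<1/p$, and $\mathbf y^n\in C_n^k$ with $\mathbf y^n\to\mathbf y$. For large $n$, we have $\mathbf y^n\notin O_{k,m}(C_n)$. A subsequence of the corresponding pairs $(w_n,w_n')$ converges to a pair showing that $\mathbf y\notin O_{k,m}(C)$. This contradiction proves that $U$ is open.

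Now let $C$ be arbitrary and $\delta>0$. Take a finite $\delta$-net of $C$. Since $X$ is infinite-dimensional, we can move its points by less than $\delta$ so that they become affinely independent. Their convex hull $\Delta$ is a simplex within Hausdorff distance $2\delta$ of $C$, and each point of $\Delta$ is within $3\delta$ of a vertex. Every tuple of vertices spans a face of $\Delta$. So $\Delta\in U$ as soon as $3\delta\sqrt k<1/p$, and $U$ is dense. □

Thus, for a generic compact convex set $C$ in an infinite-dimensional Hilbert space, the best approximation operator of *every* non-empty closed convex subset of $C$ is a limit of perturbations of $P_C$, along a sequence that does not depend on the point being approximated.
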